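# The optimal planning horizon in offline Input-Driven MDPs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Offline RL, Input-Driven MDP, Planning loss, Discount factor, Algorithmic stability

## Summary

An agent that plans on a wrong model of its exogenous inputs can benefit from a shorter horizon. Lefebvre & Durand (2025a) bounded the loss of such an agent, but their bound is at least half of the trivial one as soon as the horizon is halved. We determine the worst-case loss at every discount factor, exactly for an arbitrary input model and up to logarithms for a model estimated from samples. This identifies the optimal planning horizon in both cases. We also give a guarantee for an explicit input-dependent discount factor, with a matching lower bound.

## Contribution(s)

1. We prove a bound on the planning loss that never exceeds Theorem 1 of Lefebvre & Durand (2025a), under the same hypotheses. It yields the exact worst-case loss (Theorem 1) and a closed form for the optimal discount factor (Corollary 1).
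   **Context:** The earlier bound maximizes an input metric over all policies and has no matching lower bound. Our formula involves only the optimal value function.
2. For an empirical input model, we reduce the dependence on the number of inputs to a logarithm. A single environment matches the bound at all discount factors at once (Theorem 2).
   **Context:** Pla et al. (2026) remove the dependence on the number of inputs for i.i.d. inputs, using another algorithm and a sample size at least cubic in the horizon. Our result covers Markov inputs and all sample sizes.
3. We bound the loss of a planner whose horizon at each input is the square root of the local sample count (Theorem 3). With equal counts, no input-dependent discount factor has a better worst-case rate (Theorem 4).
   **Context:** Lefebvre & Durand (2025a) motivate such planners but do not bound their loss.

## Abstract

Consider an Input-Driven MDP whose optimal values vary by at most $\kappa$ overall, and by at most $D$ when only the input changes. An agent plans with discount factor $\gamma$ on an input model with $\ell_1$ error $\epsilon\le\kappa/D$, and is evaluated with the Blackwell discount factor $\beta$. We show that its worst-case loss is exactly
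$$\frac1{1-\beta}\Big[(\beta-\gamma)\kappa+\gamma\epsilon D+\frac{\gamma^2\epsilon^2D}{2(1-\gamma)}\Big].$$
We also find the corresponding curve, up to logarithms, for a model estimated from $n$ transitions per input. When $D=\kappa$, the optimal horizon has order $\min\{\sqrt n,1/(1-\beta)\}$.

## 1 Introduction

In many control problems the effect of an action is well understood, while demand, prices or arrivals must be estimated from records. Input-Driven Markov Decision Processes (IDMDPs; Mao et al., 2018) separate these two parts. A planner that trusts its input model too far ahead will pursue gains that exist only in the model. Lowering the discount factor is the usual remedy (Jiang et al., 2015).

Lefebvre & Durand (2025a) gave the first bias-variance bound for this remedy in IDMDPs. Their bias term writes off all rewards beyond the planning horizon, so it cannot certify that a short horizon performs well. Their variance term depends on the worst policy, and on an $\ell_1$ error that stays large until there are more samples per input than inputs. The size of the tradeoff and the location of its optimum were left undetermined.

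**Contributions** We determine both in the worst case, for arbitrary and for empirical input models (Section 3). We then let the discount factor depend on the input (Section 4). Section 5 describes the environments behind the lower bounds. All proofs are in the Supplementary Materials.

## 2 Problem setting: Offline Input-Driven MDPs

**Input-Driven MDP** An IDMDP $M$ has finite sets of states $\mathcal S$, inputs $\mathcal Z$ and actions $\mathcal A$. Write $x=(s,z)$ and $u=(s,z,a)$. Playing $a$ at $x$ earns $R(u)\in[0,R_{\max}]$. The next state and input are drawn independently from $P_s(\cdot|u)$ and $P_z(\cdot|z)$. For $f:\mathcal S\times\mathcal Z\to\mathbb R$, let
$$Pf(u)=\sum_{s',z'}P_s(s'|u)P_z(z'|z)f(s',z').$$
A policy $\pi:\mathcal S\times\mathcal Z\to\mathcal A$ has transition matrix $P^\pi$ and value $V^\pi_\gamma$ in $M$. The optimal value is $V^\star_\gamma$.

**Assumption 1 (Exo-MDP; Sinclair et al., 2023).** *The agent knows $P_s$ and $R$. Its model $\widehat M$ replaces $P_z$ by a kernel $\widehat P_z$.*

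Define $\widehat P$ from $\widehat P_z$ as above. The *model error* is $\epsilon=\max_z\|\widehat P_z(\cdot|z)-P_z(\cdot|z)\|_1$. Some of our results concern the following choice of model.

**Assumption 2 (Empirical input model).** *For each $z$, the row $\widehat P_z(\cdot|z)$ is the empirical law of $n_z$ draws from $P_z(\cdot|z)$, and all draws are independent. If $n_z=0$, the row is any fixed law.*

A dataset of independent transitions satisfies this assumption conditionally on the counts.

**Planning loss** Let $\beta=\gamma_{\rm Bw}\in(0,1)$ be the Blackwell discount factor, the smallest number above which the set of optimal policies no longer changes (Grand-Clément & Petrik, 2023). For $\gamma\le\beta$, let $\hat\pi$ be any optimal policy of $\widehat M$ with discount factor $\gamma$, and put
$$\mathrm{Loss}(\gamma)=\|V^\star_\beta-V^{\hat\pi}_\beta\|_\infty,\qquad h=\frac1{1-\gamma},\qquad H=\frac1{1-\beta}.$$
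Our upper bounds also hold for any other evaluation discount factor $\beta\ge\gamma$.

The letters $c,C$ denote positive absolute constants, and $\gtrsim$ hides such a constant. For $\delta\in(0,1)$, let $L=\log(7|\mathcal S||\mathcal Z||\mathcal A|/\delta)$.

## 3 Shallow planning in IDMDPs

Let $d_\gamma$ be the maximum of the input metric of Lefebvre & Durand (2025a) over all policies and pairs of inputs. Their Theorem 1 reads
$$\mathrm{Loss}(\gamma)\le (H-h)R_{\max}+\gamma h\epsilon\, d_\gamma. \tag{1}$$

**Definition 1 (Value variations).** *Let $\omega(f)=\max_{s,z,z'}|f(s,z)-f(s,z')|$, and set*
$$\kappa_\gamma=\max V^\star_\gamma-\min V^\star_\gamma,\qquad D_\gamma=\omega(V^\star_\gamma).$$
*The class $\mathcal C(\kappa,D)$ consists of the Exo-MDPs, with any $R_{\max}$, that have Blackwell discount factor $\beta$ and satisfy $\kappa_{\gamma'}\le\kappa$ and $D_{\gamma'}\le D$ for all $\gamma'\in[0,1)$.*

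The quantity $\kappa_\gamma$ comes from Jiang et al. (2016). Lemma 1 of Lefebvre & Durand (2025a) gives $\omega(V^\pi_\gamma)\le d_\gamma$ for every $\pi$, so $D_\gamma\le d_\gamma$.

The gap can be large. Take three states and two irrelevant inputs, let the action choose the next state, and pay $R_{\max}$ in one state only. Then $D_\gamma=0$ and $\kappa_\gamma=R_{\max}$. A policy that chooses where to stay according to its first input shows that $d_\gamma\ge\gamma hR_{\max}$.

### 3.1 Arbitrary input models

We call $\|V^\star_\gamma-V^{\hat\pi}_\gamma\|_\infty$ the *variance*. The following decomposition is a variant of those in Jiang et al. (2016) and Lefebvre & Durand (2025b).

**Lemma 1 (Decomposition).** *If the variance is at most $v$, then*
$$\mathrm{Loss}(\gamma)\le v+H(\beta-\gamma)\min\{\kappa_\gamma+v,\;hR_{\max}\}\le H\big[(\beta-\gamma)\kappa_\gamma+v/h\big].$$

**Lemma 2 (Variance).** *The variance is at most*
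$$\bar v=\frac{\gamma h\epsilon}2\Big(D_\gamma+\min\{d_\gamma,\;D_\gamma(1+\gamma h\epsilon)\}\Big).$$

Define
$$F(\gamma;\kappa,D,\epsilon)=H\Big[(\beta-\gamma)\kappa+\gamma\epsilon D+\tfrac12\gamma^2h\epsilon^2D\Big].$$

**Theorem 1 (Planning loss).**

*(a) For every Exo-MDP, every input model and every $\gamma\le\beta$,*
$$\mathrm{Loss}(\gamma)\le\bar v+H(\beta-\gamma)\min\{\kappa_\gamma+\bar v,\;hR_{\max}\}.$$
*This bound is at most the right side of (1), and at most $F(\gamma;\kappa_\gamma,D_\gamma,\epsilon)$.*

*(b) Let $0<D\le\kappa$, $0<\epsilon\le\min\{2,\kappa/D\}$ and $\gamma\in[0,\beta]$. The supremum of $\mathrm{Loss}(\gamma)$ over $M\in\mathcal C(\kappa,D)$, models with error at most $\epsilon$, and their optimal policies equals $F(\gamma;\kappa,D,\epsilon)$.*

See Supp. Sec. 8 to 10. The last term of $F$ explains why a long horizon hurts. Errors accumulate into fictitious values of order $h\epsilon D$. The model can then promise, with probability $\epsilon/2$ per step, an input that gives access to those values. The agent keeps paying to wait for that input.

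**Corollary 1 (Optimal discount factor).** *In Theorem 1(b), the worst-case loss is strongly convex in $\gamma$. Its unique minimizer on $[0,\beta]$ satisfies*
$$\frac1{1-\gamma^\star}=\min\Bigg\{H,\ \sqrt{1+\frac{2(\kappa-\epsilon D)}{\epsilon^2D}}\Bigg\}.$$

Lefebvre & Durand (2025a) assume strong convexity for individual environments. For the worst-case loss, no such assumption is needed.

### 3.2 Empirical input models

Here Assumption 2 holds with $n_z=n\ge1$, and $R_{\max}=1$. The error $\epsilon$ can then have order $\min\{1,\sqrt{|\mathcal Z|/n}\}$. The next lemma avoids it.

**Lemma 3 (Variance of the empirical model).** *Fix $\gamma$ and let $\eta=\min\{D_\gamma,\sqrt{\kappa_\gamma}\}\sqrt{L/n}$. With probability at least $1-\delta$, the variance is at most*
$$Ch\Big[\eta+\frac{hL\log(en)}n\,(D_\gamma+h\eta)\Big].$$

All states share the same input samples, so the usual argument of leaving out one state (Agarwal et al., 2020) does not apply. The proof uses algorithmic stability instead (Supp. Sec. 11).

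Given $\kappa$ and $D$, put $\sigma=\min\{D,\sqrt\kappa\}$ and
$$\Psi(\gamma)=(\beta-\gamma)\kappa+\frac\sigma{\sqrt n}+\frac{hD}n+\frac{h^2\sigma}{n^{3/2}}.$$

**Theorem 2 (Planning loss of the empirical model).**

*(a) Fix $\gamma\le\beta$, and suppose $\kappa_\gamma\le\kappa$ and $D_\gamma\le D$. With probability at least $1-\delta$,*
$$\mathrm{Loss}(\gamma)\le CL^{3/2}\log(en)\,H\min\{1,\Psi(\gamma)\}.$$

*(b) Let $n\ge4$, $H\ge8$ and $1\le D\le\kappa\le H$. There is an $M\in\mathcal C(\kappa,D)$ with rewards in $[0,1]$, two actions and $|\mathcal S|,|\mathcal Z|\le CnH$ such that, with probability at least $0.9$,*
$$\mathrm{Loss}(\gamma)\ge cH\min\{1,\Psi(\gamma)\}\qquad\text{for all }\gamma\in[0,\beta],$$
*however ties are broken.*

Part (b) holds for all $\gamma$ at once, so it also applies to a discount factor tuned after seeing $M$ and the data.

**Corollary 2 (Optimal horizon).** *The horizon*
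$$h^\star=\min\Big\{H,\ \sqrt n\,(\kappa/D)^{1/2},\ \sqrt n\,(\kappa/\sigma)^{1/3}\Big\}$$
*minimizes $\Psi$ up to a factor of $8$, whenever $1\le D\le\kappa$.*

For example, let $\kappa=D=1$ and $H\ge n^{3/4}$. In the environment of part (b), planning with the full horizon loses $\Omega(H)$. Planning with horizon $\sqrt n$ loses $\widetilde O(H/\sqrt n)$.

## 4 Input-dependent planning

A *discount profile* is a map $\gamma:\mathcal Z\to[0,\beta]$. The planner computes the fixed point $\widehat V$ of the contraction
$$\widehat Tf(s,z)=\max_a\big[R(u)+\gamma(z)\widehat Pf(u)\big],$$
and $\hat\pi$ selects a maximizing action. Constant profiles give the planner of Section 3.

**Remark 1 (Reward shifts).** *Adding a constant $b$ to all rewards adds to $\widehat V$ the solution of $\varphi(z)=b+\gamma(z)\sum_{z'}\widehat P_z(z'|z)\varphi(z')$. Actions do not affect inputs, so the maximizing actions are unchanged.*

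**Theorem 3 (Input-dependent discounting).** *Given numbers $\tau_z\in[0,1]$, plan with $\gamma(z)=\min\{\beta,1-\tau_z\}$. Then, for all $(s,z)$,*
$$V^\star_\beta(s,z)-V^{\hat\pi}_\beta(s,z)\le A\,\kappa_\beta\;\mathbb E\Big[\sum_{t\ge0}\beta^t\tau_{Z_t}\,\Big|\,Z_0=z\Big],$$
*where $(Z_t)$ is the true input chain, in each of the following cases.*

*(a) With $A=12$, if $\|\widehat P_z(\cdot|z)-P_z(\cdot|z)\|_1\le2\tau_z$ for all $z$.*

*(b) With $A=CL^{3/2}\log(e+\max_zn_z)$ and probability at least $1-\delta$, if Assumption 2 holds and $\tau_z=\max\{1,n_z\}^{-1/2}$.*

The rule in (b) uses only $\beta$ and the counts. It needs no coverage assumption, because a poorly sampled input contributes only in proportion to how often it is visited. With equal counts the bound is $\widetilde O(H\kappa_\beta/\sqrt n)$, and no other profile improves this rate.

**Theorem 4 (Optimality among all profiles).** *Let $n_z=n\ge4$, $1\le\kappa\le\sqrt n$ and $H\ge8\sqrt n$. Take the environment of Theorem 2(b) with $D=\kappa$. For every dataset and every discount profile, the planning loss is at least $cH\kappa/\sqrt n$.*

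See Supp. Sec. 13 and 14.

## 5 Worst-case environments

### 5.1 Mirage IDMDP

This environment proves Theorem 1(b). Put $\tau=\epsilon/2$, so that $\kappa\ge2\tau D$, and fix $0<\alpha<\tau D/\kappa$. Inputs are i.i.d. on $\{0,1,2\}$. Their true law is $(1-\tau,\tau,0)$ and their modelled law is $(1-\tau,0,\tau)$. Define a function $V$ on four states as follows.

| State $s$ | $V(s,0)$ | $V(s,1)$ | $V(s,2)$ | True mean | Model mean minus true mean |
|---|---|---|---|---|---|
| start | $0$ | $0$ | $D$ | $0$ | $\tau D$ |
| mirage | $\kappa$ | $\kappa-D$ | $\kappa$ | $\kappa-\tau D$ | $\tau D$ |
| rich | $\kappa$ | $\kappa$ | $\kappa-D$ | $\kappa$ | $-\tau D$ |
| poor | $0$ | $D$ | $0$ | $\tau D$ | $-\tau D$ |

Let $G=\gamma\epsilon D+\frac12\gamma^2h\epsilon^2D$. There are four actions, each with a cost $g$.

- For $p\in\{0,1-\alpha,1\}$, action $a_p$ moves from anywhere to *rich* with probability $p$, and otherwise to *poor*. Action $a_1$ costs $\alpha(\beta-\gamma)(\kappa-\tau D)$. The other two cost nothing.
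- At *start* with input $0$ or $1$, action *wait* stays at *start* and costs $(1-\alpha)G$. At *start* with input $2$, and at *mirage*, it moves to *mirage* at no cost. Elsewhere it duplicates $a_0$.

The reward is $R(u)=V(x)-\gamma PV(u)-g(u)$, plus a constant that makes it nonnegative.

### 5.2 Lottery IDMDP

This environment proves Theorems 2(b) and 4. The inputs are a *hub* $o$ and $m=2^d$ *leaves* $y\in\{-1,1\}^d$, where $d=\max\{24,\lceil\log_2(nH)\rceil\}$. The hub is followed by a uniform leaf, and every leaf by the hub. At the hub, the reward is zero and the state does not change. Set
$$K=\frac1{1-\beta^2},\quad \phi(k)=\frac\kappa{\kappa+k-1},\quad J=6\lceil\sigma\rceil,\quad \nu=\frac{e^{-144}}{15}\min\Big\{1,\frac J{2\sqrt n}\Big\}.$$
Let $\mathcal G$ be the set of powers of two in $[1/(50n),1]$. At a leaf $y$, the dynamics are as follows.

| State | Action | Reward | Next state |
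|---|---|---|---|
| sink | any | $0$ | sink |
| debt$(f)$, $f\in\mathcal G\cup\{0\}$ | repay | $-1$ | sink with probability $1/\kappa$, else unchanged |
| | defer | $-\phi(K)-f$ | unchanged |
| gate | quit | $0$ | sink |
| | play | $0$ | walk$(-J)$ with probability $\nu/4$, else walk$(0)$ |
| walk$(j)$, $-J\le j\le J$ | any | $j/J$ | gate with probability $J^{-2}$; else walk$(j+y_i)$ if $j\ne\pm J$, unchanged if $j=\pm J$ |
| prize | any | $1$ | gate with probability $1/D$, else unchanged |
| bet$(y')$, $y'$ a leaf | any | $0$ | prize if $y=y'$, else unchanged |
| search$(f)$, $f\in\mathcal G$ | keep | $-2f$ | bet$(y)$ |
| | redraw | $-f$ | unchanged |

We take 24 disjoint copies of these states, with copy $i$ using the coordinate $y_i$. Finally, every reward $R$ is replaced by $(R+2)/300$.

A planner with a short horizon defers its debt forever. A planner with a long horizon overvalues bets on sampled leaves, and keeps paying to find such a leaf.

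## 6 Related Work

**Bias-variance tradeoff** Jiang et al. (2015; 2016) and Lefebvre & Durand (2025b) give upper bounds for shallow planning in MDPs. Lemma 2 uses standard perturbation identities, in the spirit of Müller (1997). The new points in Theorem 1 are the second-order dependence on the input variation and the proof that the resulting curve is exact.

**Planning from samples** With independent samples for every state-action pair, a tuned discount factor achieves average-reward loss $\widetilde O(\sqrt{\kappa/n})$ (Zurek & Chen, 2024a). The horizon $\sqrt n$ appears in Zurek & Chen (2024b), as a way to obtain the slower rate $\widetilde O(\kappa/\sqrt n)$ without knowing $\kappa$. That paper also gives a lower bound for the undiscounted planner. Theorem 4 shows that, with shared input samples, discounting cannot beat the slower rate.

Lemma 3 combines the total-variance idea of Azar et al. (2013) with the stability bound of Bousquet et al. (2020). Lu et al. (2026) have also used stability under replacement of one sample to control empirical Bellman targets.

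**Exogenous inputs** Wan et al. (2024) and Maran et al. (2026) study regret with exogenous dynamics. For i.i.d. inputs, Pla et al. (2026) obtain the minimax loss $\widetilde O(\sqrt{H^3/n})$ for $n\gtrsim H^3$ by variance reduction. Setting $\gamma=\beta$ and $\kappa=D=H$ in Theorem 2(a) gives that rate for the plain planner, with $n$ samples per Markov input. For bounded $\kappa$, our guarantee is informative even when $n\ll H$.

**State/Input-dependent discounting** Wei & Guo (2011) study optimality equations with state-dependent discount factors. Rathnam et al. (2024) adapt regularization to local data. Theorem 3 turns this idea into a finite-sample guarantee for inputs.

## 7 Conclusion

We determined the worst-case planning loss in Exo-MDPs as a function of the discount factor (Theorems 1 and 2), and located its minimum (Corollaries 1 and 2). Choosing the horizon input by input replaces the largest model error by its average along the input chain (Theorem 3). With equal counts, the resulting rate is optimal among discount profiles (Theorem 4).

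**Limitations and future work** The exactness in Theorem 1(b) leaves $R_{\max}$ unconstrained. The sample-based results are sharp only up to logarithms, and their constants are far from optimized. Their lower bounds use of order $nH$ inputs, so the sharp rate for few inputs is not settled here. We do not treat data from a single trajectory or errors in $P_s$.

## References

A. Agarwal, S. Kakade, and L. F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. *COLT*, 2020.

M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.

O. Bousquet, Y. Klochkov, and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. *COLT*, 2020.

J. Grand-Clément and M. Petrik. Reducing Blackwell and average optimality to discounted MDPs via the Blackwell discount factor. *NeurIPS*, 2023.

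N. Jiang, A. Kulesza, S. Singh, and R. Lewis. The dependence of effective planning horizon on model accuracy. *AAMAS*, 2015.

N. Jiang, S. Singh, and A. Tewari. On structural properties of MDPs that bound loss due to shallow planning. *IJCAI*, 2016.

R. Lefebvre and A. Durand. Optimal discounting for offline Input-Driven MDP. *Reinforcement Learning Journal*, 2025a.

R. Lefebvre and A. Durand. On shallow planning under partial observability. *AAAI*, 2025b.

C. Lu, Z. Chen, T. Li, C. Wu, and A. Wierman. Reinforcement learning with multi-step transition predictions: A Bellman theory. *arXiv:2610.32887*, 2026.

H. Mao, S. B. Venkatakrishnan, M. Schwarzkopf, and M. Alizadeh. Variance reduction for reinforcement learning in input-driven environments. *arXiv:1807.02264*, 2018.

D. Maran, D. Salaorni, and M. Restelli. Learning in Markov decision processes with exogenous dynamics. *arXiv:2603.02862*, 2026.

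A. Müller. How does the value function of a Markov decision process depend on the transition probabilities? *Mathematics of Operations Research*, 1997.

C. Pla, H. Richard, M. Abeille, and V. Perchet. Minimax PAC bounds for learning in exogenous contextual MDPs. *arXiv:2606.25170*, 2026.

S. Rathnam, S. Parbhoo, S. Swaroop, W. Pan, S. A. Murphy, and F. Doshi-Velez. Rethinking discount regularization. *JMLR*, 2024.

S. R. Sinclair et al. Hindsight learning for MDPs with exogenous inputs. *ICML*, 2023.

J. Wan, S. R. Sinclair, D. Shah, and M. J. Wainwright. Exploiting exogenous structure for sample-efficient reinforcement learning. *arXiv:2409.14557*, 2024.

Q. Wei and X. Guo. Markov decision processes with state-dependent discount factors and unbounded rewards/costs. *Operations Research Letters*, 2011.

M. Zurek and Y. Chen. Span-based optimal sample complexity for weakly communicating and general average reward MDPs. *arXiv:2403.11477*, 2024a.

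M. Zurek and Y. Chen. The plug-in approach for average-reward and discounted MDPs: Optimal sample complexity analysis. *arXiv:2410.07616*, 2024b.

# Supplementary Materials

Inequalities between functions are pointwise. When a resolvent $(I-\gamma P^\pi)^{-1}$ acts on a function of $u$, that function is evaluated at $a=\pi(x)$. In Sections 8 to 11, $V=V^\star_\gamma$ and $\Delta=\widehat V-V$.

## 8 Proof of Lemma 1

Subtracting the two Bellman equations of a policy $\pi$ gives
$$V^\pi_\beta=V^\pi_\gamma+(\beta-\gamma)(I-\beta P^\pi)^{-1}P^\pi V^\pi_\gamma .$$
The matrix $(I-\beta P^\pi)^{-1}P^\pi$ is nonnegative with row sums $H$. Applying the identity to a $\beta$-optimal policy and to $\hat\pi$ yields
$$V^\star_\beta\le V+H(\beta-\gamma)\max V,\qquad V^{\hat\pi}_\beta\ge V-v+H(\beta-\gamma)\max\{0,\min V-v\}.$$
Subtract, and use $\max V\le hR_{\max}$. The second inequality of the lemma follows from $1+H(\beta-\gamma)=H/h$. ∎

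## 9 Proof of Lemma 2

For any $f$ and $u$, the function $z'\mapsto\sum_{s'}P_s(s'|u)f(s',z')$ has range at most $\omega(f)$. Hence
$$|(\widehat P-P)f(u)|\le\tfrac12\|\widehat P_z(\cdot|z)-P_z(\cdot|z)\|_1\,\omega(f). \tag{2}$$
Thus $\|\widehat TV-V\|_\infty\le\gamma\epsilon D_\gamma/2$. By contraction, $\|\Delta\|_\infty\le\gamma h\epsilon D_\gamma/2$, and so $\omega(\widehat V)\le D_\gamma(1+\gamma h\epsilon)$.

The Bellman equations of $\hat\pi$ in the two models give
$$\widehat V-V^{\hat\pi}_\gamma=\gamma(I-\gamma P^{\hat\pi})^{-1}(\widehat P-P)\widehat V=\gamma(I-\gamma\widehat P^{\hat\pi})^{-1}(\widehat P-P)V^{\hat\pi}_\gamma. \tag{3}$$
By (2), this has norm at most $\frac12\gamma h\epsilon\min\{\omega(\widehat V),d_\gamma\}$. Adding $\|\Delta\|_\infty$ proves the lemma. ∎

## 10 Proof of Theorem 1 and Corollary 1

**Part (a).** Apply Lemma 1 with $v=\bar v$. The comparison with (1) follows from $\bar v\le\gamma h\epsilon d_\gamma$ and $H(\beta-\gamma)h=H-h$. The comparison with $F$ follows from $\bar v/h\le\gamma\epsilon D_\gamma(1+\gamma h\epsilon/2)$.

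**Part (b).** Since $F$ is nondecreasing in $\kappa$, $D$ and $\epsilon$, it bounds the supremum. For the converse, take the environment of Section 5.1. We omit the additive constant in the rewards.

*Membership in the class.* For every discount factor $\gamma'$ and policy $\pi$,
$$V^\pi_{\gamma'}=V+(I-\gamma'P^\pi)^{-1}r,\qquad r(u)=(\gamma'-\gamma)PV(u)-g(u). \tag{4}$$
For the actions $a_p$, the value of $r$ does not depend on $x$. The action *wait* never has larger $r$ than the best of them:

- If $\gamma'\ge\gamma$, then $r(a_{1-\alpha})\ge(\gamma'-\gamma)(1-\alpha)\kappa\ge(\gamma'-\gamma)(\kappa-\tau D)\ge r(\textit{wait})$.
- If $\gamma'<\gamma$, then $r(a_0)=-(\gamma-\gamma')\tau D\ge r(\textit{wait})$. This uses $\kappa-\tau D\ge\tau D$ and $(1-\alpha)G\ge\gamma\tau D$.

Therefore $V^\star_{\gamma'}=V+\max_pr(a_p)/(1-\gamma')$. This gives $V^\star_\gamma=V$, $\kappa_{\gamma'}=\kappa$ and $D_{\gamma'}=D$. Moreover,
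$$r(a_1)-r(a_{1-\alpha})=\alpha(\kappa-\tau D)(\gamma'-\beta).$$
So $a_1$ is the unique optimal action when $\gamma'>\beta$, and is not optimal when $\gamma'<\beta$. The Blackwell discount factor is $\beta$.

*The planned policy.* Let $B=\gamma h\tau D$, so that $G=2(1-\gamma)B+2\gamma\tau B$. The function $\Delta$ is the unique solution of
$$\Delta(x)=\max_a\big[-g(u)+\gamma(\widehat P-P)V(u)+\gamma\widehat P\Delta(u)\big].$$
By the table, the middle term equals $(1-\gamma)B$ for moves to *start* or *mirage*, and $-(1-\gamma)B$ for all other moves. Hence $\Delta=-B$ at *rich* and *poor*, while $\Delta=B$ at *mirage* and at $(\textit{start},2)$.

At $(\textit{start},0)$ and $(\textit{start},1)$, write the common value of $\Delta$ as $-B+t$. The equation becomes
$$t=\max\{0,\ \alpha G+\gamma(1-\tau)t\},$$
where the second entry corresponds to *wait*. Thus *wait* is optimal there, strictly so if $\gamma>0$.

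*The loss.* Input $2$ never arrives in $M$, so from $(\textit{start},0)$ this policy waits forever. By (4), its loss is at least $(1-\alpha)H[(\beta-\gamma)\kappa+G]=(1-\alpha)F$. Let $\alpha\to0$.

**Corollary 1.** Differentiation in $\gamma$ gives
$$F'=H\big[\tfrac12\epsilon^2D(h^2-1)-(\kappa-\epsilon D)\big],\qquad F''=H\epsilon^2Dh^3\ge H\epsilon^2D.$$
Solve $F'=0$ and restrict to $\gamma\le\beta$. ∎

## 11 Proof of Lemma 3

We use the following published result.

**Theorem 5 (Bousquet et al., 2020, Corollary 8).** *Let $Y=(Y_1,\dots,Y_n)$ be i.i.d. with law $q$, and let $\ell_Y$ be a function with values in $[0,b]$ determined by $Y$. Suppose that changing one coordinate of $Y$ always changes $\ell_Y$ by at most $\mu$ in sup norm. For $L\ge1$, with probability at least $1-e^{-L}$,*
$$\Big|\frac1n\sum_i\ell_Y(Y_i)-\mathbb E_{y\sim q}\ell_Y(y)\Big|\le C\Big[\mu L\log(en)+b\sqrt{L/n}\Big].$$

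**Lemma 4 (Reusing the samples).** *Under Assumption 2, fix a discount profile, real-valued rewards, a function $U$ and a number $B\ge0$. With probability at least $1-\delta/7$, the following holds. If $\|\widehat V-U\|_\infty\le B$, then for every $u=(s,z,a)$ with $n_z\ge1$,*
$$|(\widehat P-P)(\widehat V-U)(u)|\le C\Bigg[B\sqrt{\frac L{n_z}}+\frac{(\omega(U)+2B)L\log(en_z)}{(1-\gamma(z))\,n_z}\Bigg].$$

*Proof.* Let $\Pi$ clip a function pointwise to $[U-B,U+B]$, and let $\widetilde V$ be the fixed point of the contraction $\Pi\widehat T$. If $\|\widehat V-U\|_\infty\le B$, then $\widetilde V=\widehat V$. For every dataset, $\omega(\widetilde V)\le\omega(U)+2B$.

Change one sample at input $z$, obtaining $\widehat T'$ and $\widetilde V'$. Let $\mu=\|\widetilde V-\widetilde V'\|_\infty$ be attained at $x'=(s',z')$. Clipping is 1-Lipschitz, so
$$\mu\le|\widehat T\widetilde V-\widehat T'\widetilde V|(x')+|\widehat T'\widetilde V-\widehat T'\widetilde V'|(x')\le\mathbf 1\{z'=z\}\frac{\omega(\widetilde V)}{n_z}+\gamma(z')\mu .$$
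Hence $\mu\le(\omega(U)+2B)/((1-\gamma(z))n_z)$.

Fix $u$ and condition on the samples at all other inputs. Apply Theorem 5 to
$$\ell(y)=B+\sum_{s'}P_s(s'|u)(\widetilde V-U)(s',y)\in[0,2B].$$
A union bound over $u$ finishes the proof. ∎

Now write $\kappa=\kappa_\gamma\le h$, $D=D_\gamma$ and $\xi=\gamma(\widehat P-P)V$. We may assume $\eta\le1/4$, since the variance never exceeds $h$.

**Step 1: concentration at the true value function.** We claim that, with probability at least $1-6\delta/7$,
$$\|\Delta\|_\infty\le6h\eta\quad\text{and}\quad(I-\gamma P^\pi)^{-1}\xi\le\tfrac12(V-V^\pi_\gamma)+6h\eta\ \text{ for all }\pi. \tag{5}$$
If $D\le\sqrt\kappa$, Hoeffding's inequality gives $\|\xi\|_\infty\le\eta$, which implies both claims.

Suppose instead that $D>\sqrt\kappa$, so $\eta=\sqrt{\kappa L/n}$. Put
$$W=V-\min V,\qquad\lambda=\eta/\kappa,\qquad g(u)=V(x)-R(u)-\gamma PV(u)\ge0.$$
Since $V\ge0$ and $R\le1$, we have $W(x)-PW(u)\le1+g(u)$. It follows that $W(x)^2-(PW(u))^2\le2\kappa(1+g(u))$. Also $(1-\gamma)W^2\le\kappa$. Therefore
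$$\mathbb V(u):=P(W^2)(u)-(PW(u))^2\le\gamma P(W^2)(u)-W(x)^2+3\kappa+2\kappa g(u). \tag{6}$$

For $t\in\{-1,0,1\}$, let $U_t=V+t\lambda W^2$. This is a 2-Lipschitz function of $W$. Thus $\widehat PU_t(u)$ is an average of $n$ i.i.d. variables with range at most $2\kappa$. Their variance is at most $4\mathbb V(u)$, because averaging over $s'$ cannot increase it.

Apply Bernstein's inequality with a union bound over $t$ and $u$. With probability at least $1-6\delta/7$,
$$|(\widehat P-P)U_t(u)|\le\sqrt{\frac{8\mathbb V(u)L}n}+\frac{4\kappa L}{3n}\le\lambda\mathbb V(u)+3\eta\le\Gamma(u),$$
where
$$\Gamma(u)=\lambda\big[\gamma P(W^2)(u)-W(x)^2\big]+\tfrac12g(u)+6\eta.$$
Here we used $L/(\lambda n)=\lambda\kappa=\eta\le1/4$ and (6).

Next, note that
$$R(u)+\gamma\widehat PU_t(u)=V(x)-g(u)+t\lambda\gamma P(W^2)(u)+\gamma(\widehat P-P)U_t(u).$$

- With $t=-1$, this gives $\widehat TU_{-1}\le U_{-1}+6\eta$. Hence $\widehat V\le U_{-1}+6h\eta\le V+6h\eta$.
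- With $t=1$ and an action having $g=0$, it gives $\widehat TU_1\ge U_1-6\eta$. Hence $\widehat V\ge U_1-6h\eta\ge V-6h\eta$.
- With $t=0$, we have $\xi\le\Gamma$, and $(I-\gamma P^\pi)^{-1}\Gamma=-\lambda W^2+\frac12(V-V^\pi_\gamma)+6h\eta$.

This proves (5).

**Step 2: the data-dependent part.** Apply Lemma 4 with $U=V$ and $B=6h\eta$. Since $\eta\sqrt{L/n}\le DL/n$, with total probability at least $1-\delta$ we have (5) and
$$\|(\widehat P-P)\Delta\|_\infty\le\zeta:=C\,\frac{hL\log(en)}n(D+h\eta).$$
By (3) and (5),
$$V-V^{\hat\pi}_\gamma=-\Delta+(I-\gamma P^{\hat\pi})^{-1}\big[\xi+\gamma(\widehat P-P)\Delta\big]\le\tfrac12(V-V^{\hat\pi}_\gamma)+12h\eta+h\zeta.$$
So the variance is at most $24h\eta+2h\zeta$. ∎

## 12 Proof of Theorem 2 and Corollary 2

Part (a) follows from Lemmas 1 and 3, together with $\mathrm{Loss}\le H$.

For part (b), we use the environment of Section 5.2 with the rewards in the table. The final rescaling preserves all policies (Remark 1), and divides losses and variations by $300$. We will use
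$$H/2\le K\le H,\qquad\beta^2\ge3/4,\qquad6\sigma\le J\le12\sigma.$$
For each $t\in[1/(25n),1]$, there is an $f\in\mathcal G$ with $t/2\le f<t$.

**Step 1: the true environment.** Fix $\gamma'\in[0,1)$ and put $\theta=\gamma'^2$. Observed at leaves, the process has i.i.d. inputs and discount factor $\theta$. Let $w(s)$ be the optimal value averaged over leaves, and let $\Lambda=1/(1-\theta(1-J^{-2}))\le J^2$.

- The Bellman equations at the gate and the walk are solved by $w(\text{gate})=0$ and $w(\text{walk}(j))=\Lambda j/J$. Quitting is optimal, strictly so if $\theta>0$. The walk values have magnitude at most $J^2\le144\kappa$, and vary across leaves by at most $2J\le24D$.
- Prize and bet values lie in $[0,D]$. By symmetry, $w(\text{bet}(y))$ does not depend on $y$.
- Search values do not depend on the leaf and lie in $[-2f,D]$. Redrawing once loses $f+(1-\theta)w(\text{search}(f))$. This is at least $f/2$ when $\theta\ge3/4$.
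- Debt values do not depend on the leaf. With $k=1/(1-\theta)$, always repaying has value $-k\phi(k)\ge-\kappa$, and always deferring has value $-k(\phi(K)+f)$.

The hub value $\gamma'w(s)$ is within $2$ of $w(s)$, because rewards lie in $[-2,1]$. Thus $\kappa_{\gamma'}\le288\kappa$ and $D_{\gamma'}\le26D$.

For $\gamma'>\beta$, the optimal actions at leaves are *quit*, *keep* and *repay*. For $\gamma'<\beta$, deferring is strictly optimal in debt$(0)$. The rescaled environment therefore belongs to $\mathcal C(\kappa,D)$.

**Notation for the model.** Steps 2 and 3 allow any discount profile. Only the hub's row of $\widehat P_z$ is random, and we call it $\hat q$. Put
$$\theta_y=\gamma(y)\gamma(o),\qquad\theta=\mathbb E_{\hat q}\theta_y,\qquad k=\frac1{1-\theta},\qquad\hat w(s)=\mathbb E_{\hat q}\widehat V(s,y).$$
At every leaf, sampled or not,
$$\widehat V(s,y)=\max_a\Big[R(u)+\theta_y\sum_{s'}P_s(s'|u)\hat w(s')\Big].$$

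**Step 2: the debt.** Let $k'=1+k\max_y\theta_y$ and $\psi=\kappa(1/k'-1/K)$. Write $c_f=\phi(K)+f$.

Always deferring has average value $-kc_f$. Given this continuation value, deferring is strictly better at $y$ exactly when $1-c_f>\theta_ykc_f/\kappa$. So the planner defers at every leaf if $c_f<\phi(k')$. By Step 1, its true loss is then $Kf$.

If $\psi>0$, then $\kappa\le2K$ gives
$$\phi(k')-\phi(K)\ge\frac{\kappa(K-k')}{3K(\kappa+k')}=\frac\psi{3(1+\kappa/k')}\ge\frac\psi{3(3+\psi)}\ge\frac{\min\{1,\psi\}}{12}.$$
Choosing $f\in\mathcal G$ just below the last quantity yields
$$\mathrm{Loss}\ge K\min\{1,\psi\}/24\qquad\text{whenever }\psi\ge1/(2n). \tag{7}$$

**Step 3: the search.** Quitting shows that $\hat w(\text{gate})\ge0$. The equation of the prize gives $\hat w(\text{prize})\ge1$ and
$$\hat w(\text{prize})=\frac{1+\theta\hat w(\text{gate})/D}{1/k+\theta/D}\ge\frac k{k+D}\big(D+\theta\hat w(\text{gate})\big). \tag{8}$$
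The equation of a bet gives
$$\hat w(\text{bet}(y))=\frac{\hat q(y)\theta_y}{1/k+\hat q(y)\theta_y}\,\hat w(\text{prize}).$$
This is zero for unsampled leaves. Sampled leaves have $\hat q(y)\ge1/n$, so Jensen's inequality gives
$$\Phi:=\mathbb E_{\hat q}\big[\theta_y\hat w(\text{bet}(y))\big]\ge\theta^2\frac k{n+k}\,\hat w(\text{prize}). \tag{9}$$

Suppose $f\le\Phi/2$. Always keeping shows that $\hat w(\text{search}(f))\ge\Phi-2f\ge0$. At an unsampled leaf, keeping is then worth $-2f$ and redrawing at least $-f$. So the planner redraws there.

In $M$, each new leaf is unsampled with probability at least $1-n/m\ge1-1/K$. Each redraw loses at least $f/2$ by Step 1. Starting from search$(f)$ at an unsampled leaf, the loss is therefore at least
$$\frac f2\sum_{t\ge0}\big[\beta^2(1-1/K)\big]^t\ge\frac{fK}4.$$
If $\theta\ge1/2$, then (9) gives $\Phi\ge1/(8n)$, so a suitable $f\in\mathcal G$ exists. Hence
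$$\mathrm{Loss}\ge K\min\{1,\Phi/2\}/8\qquad\text{whenever }\theta\ge1/2. \tag{10}$$

**Step 4: the gate.** From now on $\gamma$ is constant. Then $\theta=\gamma^2$, $k'=k\ge h/2$ and $\psi=\kappa(\beta^2-\gamma^2)$. If $\psi\ge1/4$, then (7) already gives $\mathrm{Loss}\gtrsim H$. Assume otherwise. Then
$$1-\theta=\psi/\kappa+1/K\le\min\{1/2,\,3/\kappa\}. \tag{11}$$

Let $b_i=\mathbb E_{\hat q}\,y_i$. These are independent averages of $n$ uniform signs, with $\mathbb Eb_i^2=1/n$ and $\mathbb Eb_i^4\le3/n^2$. The Paley–Zygmund inequality and symmetry give $\Pr(b_i\ge1/(2\sqrt n))\ge3/32$. So some $i\le24$ has $b_i\ge1/(2\sqrt n)$ with probability at least $1-(29/32)^{24}>0.9$. This event does not involve $\gamma$. We work in that copy.

Let $X_t$ be a walk from $0$ with steps $\pm1$ of mean $b_i$, stopped at $\pm J$. Put $\rho=\theta(1-J^{-2})$ and $\Lambda=1/(1-\rho)$. In the model, the discounted reward from walk$(0)$ until the return to the gate is $\sum_t\rho^t\,\mathbb EX_t/J$.

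A monotone coupling of the steps shows that $\mathbb EX_t$ is nondecreasing in the step mean. For a lower bound, we may thus lower the mean to $b=\min\{1/(2\sqrt n),1/J\}$. Then
$$\mathbb EX_{t+1}^2\le\mathbb EX_t^2+3,\qquad\mathbb EX_{t+1}-\mathbb EX_t=b\Pr(|X_t|<J).$$
By Markov's inequality, $\Pr(|X_t|<J)\ge1/2$ for $t\le t_0:=J^2/6$. Hence $\mathbb EX_t\ge bt_0/2$ for $t\ge t_0$, and $\mathbb EX_t\ge0$ for all $t$.

Since $t_0\le24\kappa$, (11) gives $\rho^{t_0}\ge\frac56e^{-2(1-\theta)t_0}\ge\frac56e^{-144}$. Therefore
$$\sum_t\rho^t\,\mathbb EX_t/J\ge\Lambda\rho^{t_0}bJ/12\ge\Lambda\nu.$$
Including the chance of starting at $-J$, one play has expected discounted reward
$$T\ge\Lambda\big[(1-\nu/4)\nu-\nu/4\big]\ge\Lambda\nu/2.$$

The value $w$ of always playing solves $w=\theta T+\theta^2J^{-2}\Lambda w$. Since $\theta J^{-2}\Lambda=1-\Lambda/k$, this gives $w=k\theta T/(1+\theta\Lambda)$. As $\theta\Lambda\ge1/2$,
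$$\hat w(\text{gate})\ge k\nu/6>0. \tag{12}$$
The gate's dynamics do not depend on the leaf, so the planner plays at every leaf.

In $M$, the same formula applies with $\theta=\beta^2$ and $T=-\Lambda\nu/4$. Thus
$$\mathrm{Loss}\ge K\nu/12\gtrsim H\min\{1,\sigma/\sqrt n\}. \tag{13}$$

**Step 5: assembly.** If $\sigma>\sqrt n$, then (13) finishes the proof. Otherwise $\nu\gtrsim\sigma/\sqrt n$. By (11), $k\ge D/3$. Combining (8), (9), (10) and (12), and using $D\ge1$, we get
$$\mathrm{Loss}\gtrsim H\min\Big\{1,\frac hn\Big(D+\frac{h\sigma}{\sqrt n}\Big)\Big\}.$$
Together with (13), this accounts for the last three terms of $\Psi$.

The first term satisfies $(\beta-\gamma)\kappa\le8\psi/7$. It is covered by (7) if $\psi\ge1/(2n)$, and is smaller than $hD/n$ otherwise. This proves part (b).

**Corollary 2.** Let $O(h)=hD/n+h^2\sigma/n^{3/2}$, and let $h_0$ be the smaller of the last two entries defining $h^\star$. Then $\kappa/h_0\le O(h_0)\le2\kappa/h_0$. The first term of $\Psi$ equals $\kappa(1/h-1/H)$, so at $h^\star$ we have $\Psi\le\sigma/\sqrt n+2O(h^\star)$.

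If $h\ge h^\star/2$, then $O(h)\ge O(h^\star)/4$. If $h<h^\star/2$, the first term is at least $\kappa/h^\star\ge O(h^\star)/2$. In both cases $\Psi\ge\sigma/\sqrt n+O(h^\star)/4$. ∎

## 13 Proof of Theorem 3

Write $\kappa=\kappa_\beta$. By Remark 1, we may shift the rewards so that $U=V^\star_\beta$ satisfies $\|U\|_\infty\le\kappa/2$. The chosen profile satisfies
$$0\le\beta-\gamma(z)\le\tau_z\le1-\gamma(z).$$

We have $|(\widehat P-P)U(u)|\le A_0\kappa\tau_z$ for all $u$. In case (a), this holds with $A_0=1$ by (2). In case (b), it holds with $A_0=\sqrt L$ and probability at least $1-2\delta/7$ by Hoeffding's inequality, and trivially when $n_z=0$.

With $B=(A_0+\frac12)\kappa$, it follows that $|\widehat TU-U|(s,z)\le(1-\gamma(z))B$. So $\widehat T$ maps $[U-B,U+B]$ into itself, and $\|\widehat V-U\|_\infty\le B$.

We next show that, for all $u$,
$$|\gamma(z)\widehat P\widehat V(u)-\beta P\widehat V(u)|\le|(\widehat P-P)\widehat V(u)|+\tau_z\|\widehat V\|_\infty\le\rho(z):=\tfrac12A\kappa\tau_z. \tag{14}$$
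In case (a), $\|\widehat V\|_\infty\le2\kappa$, so (2) bounds the middle expression by $6\kappa\tau_z$. In case (b), write $\widehat V=U+(\widehat V-U)$ and apply Lemma 4, using $1/((1-\gamma(z))n_z)\le\tau_z$. When $n_z=0$, we have $\tau_z=1$, and the bound on $\|\widehat V\|_\infty$ suffices.

Let $\bar\rho(z)=\mathbb E[\sum_t\beta^t\rho(Z_t)\mid Z_0=z]$. Since inputs are exogenous, $\bar\rho=\rho+\beta P\bar\rho$ under every action. By (14), every action satisfies
$$R+\beta P(\widehat V+\bar\rho)\le\widehat V+\bar\rho,$$
and the action of $\hat\pi$ satisfies
$$R+\beta P(\widehat V-\bar\rho)\ge\widehat V-\bar\rho.$$
Monotonicity of the Bellman operators gives $V^\star_\beta\le\widehat V+\bar\rho$ and $V^{\hat\pi}_\beta\ge\widehat V-\bar\rho$. The loss at $(s,z)$ is therefore at most $2\bar\rho(z)$. ∎

## 14 Proof of Theorem 4

Steps 2 and 3 of Section 12 hold for every dataset and every profile. We keep their notation.

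If $k\le\sqrt n$, then $k'\le2\sqrt n$, while $K\ge4\sqrt n$. Thus $\psi\ge\kappa/(4\sqrt n)\ge1/(2n)$, and (7) gives $\mathrm{Loss}\gtrsim H\kappa/\sqrt n$.

If $k>\sqrt n$, then $\theta\ge1/2$ and $k\ge\kappa=D$. By (8) and (9),
$$\Phi\ge\frac14\cdot\frac1{2\sqrt n}\cdot\frac\kappa2.$$
Then (10) gives $\mathrm{Loss}\gtrsim H\kappa/\sqrt n$. ∎
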